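# Finite linear programs of optimal order for linear programming in measure spaces on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a finite linear program must be in order to replace a linear program in measure spaces (LPM) on the unit interval. The kernel and the cost are of class $C^s$, the cost is positive, and a Slater condition holds, all with fixed bounds. The densities in the constraint are arbitrary measurable functions. We prove that one system of $\varepsilon^{-1/\min(s,4)-o(1)}$ linear inequalities yields feasible $\varepsilon$-optimal measures for all such costs. The exponent is best possible in the worst case. For $s\ge4$ this is already so for a bilinear kernel and monotone step functions. By comparison, a discretization of the constraint that serves all costs can require order $\varepsilon^{-1/2}$ points. The bounds concern the number of inequalities, not the time needed to construct them.

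**Key words:** discretization, error bounds, extended formulations, linear programming in measure spaces, semi-infinite programming

## 1. Introduction

Let $X=Y=[0,1]$, and let $M^+(X)$ be the cone of finite nonnegative Borel measures on $X$. For a continuous kernel $\phi$, write $\phi(\mu,y):=\int_X\phi(x,y)\,d\mu(x)$. Given a continuous cost $h$ and measurable densities $f^*,g^*$ on $Y$, consider the problem

$$
\begin{array}{lll}
\text{LPM:}&\text{minimize}&\int_Xh\,d\mu\\
&\text{subject to}&\mu\in M^+(X)\ \text{ and }\ \phi(\mu,y)g^*(y)\ge f^*(y)\ \text{ a.e. in }Y.
\end{array}
$$

Its optimal value is denoted by $V(\mathrm{LPM})$.

For continuous densities this is the general capacity problem studied by Lai and Wu (1992) [9]. In [10], Lai and Wu (1994) allowed a discontinuity in $f^*$. Wen and Wu (2004) [14] treated densities of bounded variation and simple measurable densities. For $f^*$ of bounded variation they obtained an error $O(\varepsilon)$ by passing to a step function with $O(1/\varepsilon)$ steps, each of which still carries infinitely many constraints. For simple measurable $f^*$ they proved convergence without a rate. Their examples combine a smooth kernel with infinitely many jumps in $f^*$. This raises the question of how much the smoothness of the kernel can help when the densities have none.

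The usual way to obtain a finite program is to keep finitely many constraints. Still (2001) [13] analysed the rates of this approach in semi-infinite programming. With $r$ constraints chosen independently of the cost, its error can be of order $r^{-2}$ even for polynomial data (Example 4.1). Mohajerin Esfahani et al. (2018) [11] gave error bounds for finite approximations of general infinite programs. Exchange methods, which adapt to a single cost, can converge linearly under nondegeneracy assumptions; see Flinth, de Gournay and Weiss (2021) [6].

Auxiliary variables offer another possibility. Yannakakis (1991) [15] related them to nonnegative factorizations. Ben-Tal and Nemirovski (2001) [2] used them to approximate the disc with $O(\log(1/\varepsilon))$ inequalities, and Bogomolov et al. (2015) [3] treated equally spaced points on moment curves of fixed degree. Shitov [12] represented every $N$-gon with $O(N^{2/3})$ inequalities, which gives size $O(\varepsilon^{-1/3})$ for planar convex sets. Kwan, Sauermann and Zhao (2022) [8] reached $O(\sqrt N)$ for polygons inscribed in a circle and for certain random polytopes. These results require a fixed dimension or a special geometry. We know of no earlier size bound below order $\varepsilon^{-1/2}$ for general smooth kernels and arbitrary densities.

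We show that, under the assumptions of Section 2, the best worst-case error of a finite program with $r$ inequalities is $r^{-\min(s,4)+o(1)}$ when $\phi$ and $h$ are of class $C^s$. Thus order four can be reached for all measurable densities, and further smoothness of the kernel does not improve it.

Section 2 states the results. Section 3 constructs the programs. From [8] we take the idea of letting distant parts of a constraint system share auxiliary variables. The additional difficulty here is that a feasible function may nearly touch the right-hand side at arbitrarily many places and scales. Section 4 gives the examples that prove the lower bounds.

## 2. The size of finite programs for LPM

Fix an integer $s\ge1$ and a number $B\ge4$. We call $(\phi,h,f^*,g^*)$ *admissible* if $f^*$ and $g^*$ are real-valued measurable functions and the following conditions hold.

(a) $\phi$ and $h$ are of class $C^s$, and their derivatives of orders $0,\dots,s$ are bounded by $B$ in absolute value.

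(b) $h\ge1/B$.

(c) There is $\bar\mu\in M^+(X)$ with $\|\bar\mu\|\le B$ and $\phi(\bar\mu,y)g^*(y)\ge f^*(y)+|g^*(y)|/B$ a.e.

The function $g^*$ may vanish and change sign. For bounded densities, the hypothesis of [14, Theorem 3.7] implies (c) for some $B$.

A polyhedron has *size at most $r$* if it is an affine image of a polyhedron defined by $r$ linear inequalities and finitely many linear equations.

**THEOREM 2.1.** *Let $f^*,g^*$ be measurable and $0<\varepsilon<1/100$. There are an integer $n$, polyhedra $\mathcal M\subset\mathbb R^{4n}$ and $\mathcal P\subset\mathbb R^{3n+1}$, and linear maps $\phi\mapsto A_\phi$ and $h\mapsto c_h$, depending only on $f^*,g^*,s,B,\varepsilon$, with the following properties. The integer $n$ and the sizes of $\mathcal M$ and $\mathcal P$ are at most*

$$
\varepsilon^{-1/\min(s,4)}\exp\Big(C\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)\Big),\tag{1}
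$$

*where $C$ depends only on $s$ and $B$. Whenever $(\phi,h,f^*,g^*)$ is admissible, the program*

$$
\mathrm{LP}:\quad\text{minimize } c_h\cdot z\quad\text{subject to } z\in\mathcal M,\ \ A_\phi z\in\mathcal P
$$

*is solvable, and $|V(\mathrm{LP})-V(\mathrm{LPM})|\le\varepsilon$. Every feasible $z$ consists of local moments of a finitely atomic measure that is feasible for* LPM. *If $z$ is optimal, this measure has cost at most $V(\mathrm{LPM})+\varepsilon$.*

For the lower bounds we allow more general programs. Fix $(\phi,f^*,g^*)$ satisfying (a) and (c). An *$\varepsilon$-model of size $r$* consists of a polyhedron $Q$, defined by $r$ inequalities and finitely many equations, and a linear map from costs to linear objectives on $Q$. Its optimal value must be within $\varepsilon$ of $V(\mathrm{LPM})$ for every admissible $h$. Theorem 2.1 provides such a model. Serving a family of costs is essential, since a single number is the value of a trivial program.

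**THEOREM 2.2.** *There is $c=c(s)>0$ such that the following hold for all sufficiently small $\varepsilon$.*

(i) *For $\phi(x,y)=(1-x)(1-y)+xy$ and $g^*=1$, there is a nondecreasing step function $f^*:Y\to[0,1]$, depending on $\varepsilon$, for which every $\varepsilon$-model has size at least $c\,\varepsilon^{-1/4}/\sqrt{\log(1/\varepsilon)}$.*

(ii) *For $\phi=f^*=g^*=1$, every $\varepsilon$-model has size at least $c\,\varepsilon^{-1/s}$.*

Together the two theorems give the following.

**COROLLARY 2.3.** *In the worst case over admissible constraints, the least size of an $\varepsilon$-model is $\varepsilon^{-1/\min(s,4)+o(1)}$. The same holds if $g^*=1$ and $f^*$ is restricted to nondecreasing step functions with values in $[0,1]$.*

The programs have real coefficients and may be dense, and the constants in the proof are large. We make no claim about running time.

## 3. Construction of the finite programs

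A *cubic* is a polynomial of degree at most three. The *cone* of a finite family of functions is the set of its nonnegative linear combinations. Until the proof of Theorem 2.1, all constants $C,C_0,C_1,\dots$ are absolute, and $C$ may change from line to line.

Let $D\ge3$ be an integer, $K:=2^D$ and $n:=K^D$. We first work on $[0,n]$, and call the intervals $[i,i+1)$, $i=0,\dots,n-1$, *blocks*. Let $\Pi u$ be the piecewise cubic that interpolates $u$ at four equally spaced points of each closed block, endpoints included. If $|u^{(4)}|\le1$, then $|\Pi u-u|\le1$, and on each block $(\Pi u)'''$ equals a value of $u'''$ on that block.

The main step is the following theorem.

**THEOREM 3.1.** *Let $\mathcal U\subset C^4[0,n]$ be a nonempty family of functions with $|u|\le n^4$ and $|u^{(4)}|\le1$, and let $f:=\inf_{u\in\mathcal U}u$. There are at most $nD^{CD}$ nonnegative functions on $[0,n)$ whose cone contains $\Pi u+C-f$ for every $u\in\mathcal U$.*

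We need two lemmas on cubics. The first is a form of the reflection construction of [2, 3].

**LEMMA 3.2.** *Let $J$ be a compact interval and $0<\delta\le1/2$. There are at most $C\log(1/\delta)$ nonnegative functions on $J$ whose cone contains $1$, and contains $p+\delta\max_Jp$ for every cubic $p\ge0$ on $J$.*

*Proof.* Take $J=[0,1]$. A nonnegative cubic $p$ is a nonnegative combination of the cubics $t(t-a)^2$ and $(1-t)(t-a)^2$ with $a\in[0,1]$; see [7]. By integration, the coefficients have sum at most $C\max p$.

Put $t_0:=t$, $d_i(t):=t_i-2^{-i-1}$ and $t_{i+1}:=|d_i(t)|$, and define $a_i$ in the same way. Then $0\le t_i\le2^{-i}$ and

$$
(t_i-a_i)^2=(t_{i+1}-a_{i+1})^2+4d_i(t)^+d_i(a)^-+4d_i(t)^-d_i(a)^+ .
$$

Hence $(t-a)^2+2\cdot4^{-k}$ lies in the cone of the functions $d_i^\pm$ $(i<k)$, $t_k^2$, $2^{-k}-t_k$ and $1$. Multiply these functions by $t$ and by $1-t$, and choose $k$ with $C4^{-k}\le\delta$. ∎

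The second lemma concerns a four-dimensional polytope with about $\sigma$ facets. Such a polytope can have about $\sigma^2$ vertices. A bound on the third derivative allows us to discard nearly all of them.

**LEMMA 3.3.** *Let $1\le\kappa\le\sigma^2$, and let $J$ be a compact interval of length at most one. Let $\mathcal Q$ be a nonempty set of cubics such that the difference $p$ of any two satisfies $|p|\le\kappa$ and $|p'''|\le\sigma$ on $J$. Put $e:=\inf_{q\in\mathcal Q}q$. There are cubics $q_1,\dots,q_N$, with $N\le C\sigma\log(2\sigma)$, such that*

(i) *$e\le q_a\le e+C\kappa$ on $J$ for every $a$;*

(ii) *for every $q\in\mathcal Q$, some convex combination of the $q_a$ is at most $q+C$ on $J$.*

*Proof.* Rescale $J$ to $[0,1]$, which preserves the hypotheses, and subtract one member of $\mathcal Q$ from all members. Then $\mathcal Q$ lies in a box

$$
\mathcal B:=\{q:\ |q^{(j)}(0)|\le C\kappa\ \ (j=0,1,2),\quad |q'''|\le\min(\sigma,C\kappa)\}.
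$$

The members of $\mathcal B$ and their first two derivatives are $O(\kappa)$ on $[0,1]$. Thus $e-C\kappa t^2$ is concave for a suitable $C$, with slopes $O(\kappa)$.

As in Dudley's construction [4], choose a set $S\supset\{0,1\}$ of $O(\sigma)$ points such that consecutive points are at most $1/\sigma$ apart, and the slope of this concave function varies by at most $\kappa/\sigma$ between them. Between consecutive points, $e$ and all members of $\mathcal B$ differ from their chords by $O(\kappa/\sigma^2)=O(1)$.

Choose numbers $e_t\in[e(t)-1,e(t)]$, $t\in S$, so that no cubic interpolates five of them. The polytope

$$
\mathcal R:=\{q\in\mathcal B:\ q(t)\ge e_t\ \text{ for all }t\in S\}
$$

contains $\mathcal Q$, and its members satisfy $e-C\le q\le e+C\kappa$ on $[0,1]$.

Each facet of $\mathcal B$ meets $\mathcal R$ in a polytope of dimension at most three with $O(\sigma)$ facets. By Euler's formula, only $O(\sigma)$ vertices of $\mathcal R$ lie on the boundary of $\mathcal B$. We select all of these.

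Call the other vertices *inner*. An inner vertex $q$ has exactly four *contacts* $t_1<t_2<t_3<t_4$ in $S$, at which $q(t_i)=e_{t_i}$. A vertex $\tilde q$ *covers* $q$ if $\tilde q(t_i)\le e_{t_i}+1$ for all four contacts. We claim that $O(\sigma\log(2\sigma))$ vertices cover all inner vertices.

For inner vertices $q$ and $\tilde q$, the difference $p:=q-\tilde q$ satisfies

$$
p(t_i)\le0\le p(\tilde t_j)\qquad\text{for all }i,j.\tag{2}
$$

In particular, $p$ has a zero in the closed interval between $t_i$ and $\tilde t_i$.

Halve $S$ recursively into sets of consecutive points. Assign each inner vertex to the smallest of these sets that contains its contacts. It suffices to cover the vertices assigned to a set $S'$ by $O(|S'|)$ vertices. Let $L$ and $R$ be the left and right halves of $S'$.

Suppose that two of these vertices each have three contacts in $L$, and have the same second contact. By (2), their difference has four distinct zeros, so they coincide. There are therefore at most $|L|$ vertices with three contacts in $L$. Likewise there are at most $|R|$ with three contacts in $R$.

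The remaining vertices have two contacts in each half. Divide them into classes according to $\lfloor q''(0)/(2\sigma)\rfloor$. If the class of $q$ exceeds that of $\tilde q$ by at least two, then $p$ is strictly convex on $[0,1]$. By (2), $\tilde q$ has no contact in $(t_1,t_4)$, so $\tilde t_2\le t_1$ and $\tilde t_3\ge t_4$.

For each class, take the convex hull of its left contacts and the convex hull of its right contacts, and let $\lambda\in(0,1]$ be the sum of their lengths. Hulls belonging to distinct classes of the same parity have disjoint interiors. Hence there are at most $2|S'|$ nonempty classes, and

$$
\sum\lambda\le2\operatorname{diam}S'\le2|S'|/\sigma.\tag{3}
$$

Fix a class and a member $q_*$ of it. A difference $p$ within the class satisfies $|p''|\le4\sigma$. It has two distinct zeros, so also $|p'|\le4\sigma$. For a member $q$ and one of its contacts $t$, define

$$
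x(q,t):=8\sigma t/\lambda-(q-q_*)'(t).
$$

If $t<\tilde t$ are contacts of $q$ and $\tilde q$ respectively, the mean value theorem and (2) give

$$
x(\tilde q,\tilde t)-x(q,t)\ \ge\ \frac{4\sigma(\tilde t-t)}{\lambda}+\frac{p(\tilde t)-p(t)}{\tilde t-t}\ \ge\ 4\sqrt{\frac\sigma\lambda\big(|p(t)|+|p(\tilde t)|\big)}.\tag{4}
$$

The middle expression is positive. So the sets of $x$-values belonging to distinct contact points are strictly ordered.

The $x$-values of the left contacts lie in an interval of length $16\sigma$. Cut it into pieces of length $\sqrt{\sigma/\lambda}$. For each piece, form a group from the contact points all of whose $x$-values lie in that piece. Every other contact point forms a group by itself, and there is at most one such point per cut. We obtain $k=O(1+\sqrt{\sigma\lambda})$ linearly ordered groups. By (4), if contacts $t$ of $q$ and $\tilde t$ of $\tilde q$ lie in the same group, then $\tilde q(t)\le e_t+1$. Group the right contacts in the same way.

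The two left contacts of a member determine a pair of groups, and two such pairs cannot strictly interlace. Otherwise we would have, say, $t_1<\tilde t_1<t_2<\tilde t_2<t_3$. Then $p$ would alternate weakly in sign at five points. Since its fourth divided difference vanishes, this forces $p=0$, which is impossible.

A noncrossing family of pairs from $k$ ordered objects has $O(k)$ members. The same argument applies on the right. So only $O(1+\sigma\lambda)$ quadruples of groups occur, and one vertex for each quadruple covers the class. Summing with (3) proves the claim. We select these covering vertices too.

Now let $\nu$ be a probability measure on $[0,1]$, and let $v$ be a vertex minimizing $\int q\,d\nu$ over $\mathcal R$. If $v$ is not inner, it has been selected. If it is inner, linear programming duality gives weights $w_i\ge0$ on its contacts such that $\int q\,d\nu=\sum w_iq(t_i)$ for all cubics $q$. Taking $q=1$ shows that $\sum w_i=1$. In both cases some selected vertex has integral at most $\int v\,d\nu+1$.

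By the minimax theorem, for each $q\in\mathcal Q$ some convex combination of selected vertices is at most $q+1$ on $[0,1]$. Adding a suitable constant to the selected vertices gives (i) and (ii). ∎

*Proof of Theorem 3.1.* The family $\mathcal U$ is uniformly Lipschitz, so $f$ is continuous. For $u\in\mathcal U$ and an interval $J$, write

$$
\gamma(J):=\inf_J(u-f)\in[0,2n^4].
$$

A *cell* is an interval $[jK^i,(j+1)K^i)\subset[0,n)$ with integers $i,j\ge0$. A cell of length at least $K$ has $K$ *children*.

**Step 1: Types.** Let $u\in\mathcal U$, and let $I$ be a cell with $|I|\ge K$. Define $\theta(I)$ as the least power of two such that $\theta(I)\ge|I|^4$ and at least seven children $J$ of $I$ satisfy $\gamma(J)\le\theta(I)$. Then $\theta(I)\le2n^4$. The *signature* of $u$ on $I$ consists of $\theta(I)$ and the positions in $I$ of the first, third, fifth and seventh of these children.

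If $u,v\in\mathcal U$ have the same signature on $I$, then, for a constant $C_0\ge1$,

$$
|(u-v)^{(j)}|\le C_0K^3\,\theta(I)/|I|^j\quad\text{on }I,\qquad j=0,1,2,3.\tag{5}
$$

Indeed, on each of the four closed children, $u-v$ is somewhere at most $\theta(I)$ and somewhere at least $-\theta(I)$. Thus $|u-v|\le\theta(I)$ at four points that are at least $|I|/K$ apart. The cubic interpolating $u-v$ at these points satisfies bounds of the form (5). The $j$th derivative of the remainder is at most $2|I|^{4-j}$ in absolute value, and (5) follows.

For a block $b$, take minima over the cells $I\supset b$ with $|I|\ge K$, and set

$$
a_2:=\min_I\frac{\theta(I)}{|I|^2},\qquad a_3:=\min_I\frac{\theta(I)}{|I|^3},\qquad\rho:=\max(\sqrt{a_2},a_3).
$$

Then $a_2\ge K^2$ and $K\le\rho\le2n$. Let $I_2$ and $I_3$ be the smallest cells attaining the two minima.

Let $b^*$ be the union of $b$ and its neighbouring blocks. Let $M$ be the largest power of two not exceeding $\gamma(b^*)$ if $\gamma(b^*)\ge1$, and let $M=0$ otherwise. Put

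$$
\kappa:=C_0K^3a_2+2M .
$$

The *type* of $(u,b)$ consists of $M$, the lengths of $I_2$ and $I_3$, and the signatures of $u$ on these two cells. A type determines $a_2,a_3,\rho$ and $\kappa$. The number $T$ of possible types is at most $K^C$.

**Step 2: Slots.** Fix a type $\tau$, and a cell $I$ that occurs as $I_2$ for some pair of type $\tau$. Fix $v\in\mathcal U$ with the prescribed signature on $I$. Let $g$ be the lower envelope of all $C^2$ functions $w$ on the closure of $I$ with

$$
w\ge f,\qquad|(w-v)'|\le\kappa|I|,\qquad|(w-v)''|\le\kappa.\tag{6}
$$

The function $g$ depends only on $\tau$ and $I$, and $g\ge f$. The function $G:=\kappa t^2/2+v-g$ is convex, and its slopes lie in an interval of length $3\kappa|I|$.

Consider the blocks $b\subset I$ such that $(u,b)$ has type $\tau$ for at least one $u$. Cut each into $100$ equal parts. Subdivide each part from left to right into maximal intervals $J=[x,y)$ with

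$$
|J|\,\big(G'_-(y)-G'_+(x)\big)\le\kappa/100.
$$

These intervals are the *slots* of type $\tau$. Unless $J$ is the last slot of its part, maximality gives

$$
|J|\,\big(G'_+(y)-G'_+(x)\big)\ge\kappa/100.\tag{7}
$$

Slots satisfying (7) have length at least $1/(300n)$. By the Cauchy–Schwarz inequality, $I$ contains $O(|I|)$ of them. Hence each type has $O(n)$ slots.

Now let $(u,b)$ have type $\tau$. For a slot $J\subset b$ of this type, put $d_J:=\inf_J(u-g)$. We record three properties.

**(P1)** *$d_J\ge3M/4$.*

Let $c$ be the midpoint of $b$. The function $w=u-M+M(t-c)^2$ is at least $u$ when $|t-c|\ge1$, and at least $u-M\ge f$ otherwise. By (5) it satisfies (6). Hence $g\le w\le u-3M/4$ on $b$.

**(P2)** *There is an affine function $\ell\ge0$ on $J$ such that the cubic $q_{u,J}:=\Pi u+1-d_J-\ell$ satisfies $g\le q_{u,J}\le g+\kappa/8$ on $J$.*

The function $u-g-G$ has second derivative in $[-2\kappa,0]$. So the slopes of $u-g$ on $J$ fill a range whose closed convex hull has length at most $\kappa/(50|J|)$. Let $\alpha$ be the point of this hull nearest to zero, and let $\ell$ have slope $\alpha$ and infimum zero on $J$. If $\alpha\ne0$, then $u-g$ is monotone on $J$ and is smallest at the endpoint where $\ell$ vanishes. In every case $0\le u-g-d_J-\ell\le\kappa/50$. Now use $|\Pi u-u|\le1$ and $\kappa\ge K^5$.

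**(P3)** *For $A\ge1$, the slots $J\subset b$ with $d_J\le A\kappa$ lie among $C(A+\log n)$ consecutive slots.*

On $b$ we have $|u-g-H|\le\kappa$, where $H$ is the sum of $G$ and an affine function. Between two slots with $d_J\le A\kappa$, convexity gives $-\kappa\le H\le(A+1)\kappa$. The variation of $H$ there is at most $2(A+2)\kappa$. So at most $2(A+2)$ intermediate slots have $|H'_+|\ge\kappa/|J|$ throughout, and at most $100$ violate (7).

Consider the other intermediate slots whose lengths lie in $[\lambda,2\lambda)$. Each contains a point where $|H'_+|<\kappa/\lambda$. By (7), $H'_+$ increases by at least $\kappa/(200\lambda)$ across each of them. There are therefore $O(1)$ such slots. Summing over $O(\log n)$ dyadic values of $\lambda$ proves (P3).

For a slot $J\subset b$ of type $\tau$, let $\mathcal Q_J$ be the set of all $q_{u,J}$ for which $(u,b)$ has type $\tau$. Fix $q_J^0\in\mathcal Q_J$.

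Call $\tau$ *tight* if $\kappa\le3C_0K^3a_2$. By (5) on $I_3$, the third derivatives of members of $\mathcal Q_J$ differ by at most $C_0K^3a_3+1$. For a tight type, Lemma 3.3 therefore applies with $\sigma=3C_0K^3\rho$. It gives cubics

$$
q_{J,1},\dots,q_{J,N_\tau},\qquad N_\tau\le CK^3\rho\log n,\qquad g\le q_{J,a}\le g+C_1\kappa\ \text{ on }J.\tag{8}
$$

We repeat entries so that all lists of type $\tau$ have the same length $N_\tau$.

**Step 3: Teams.** Using every list (8) separately would be too expensive. We group the slots into teams, and use a single function for the $a$th entries of a whole team.

Put $\Gamma:=D^{20D}$ and $C_2:=C_1+2$. Let $\Lambda$ be the least power of two with

$$
\Lambda\ge16\,C_0C_2K^3T\Gamma.\tag{9}
$$

Choose an integer $\omega=O(\Lambda+\log n)$ that exceeds the bound in (P3) for $A=\Lambda$.

Write the index of each block in base $K$. Its $i$th digit, $1\le i\le D$, specifies a child of a cell of length $K^i$, and consists of $D$ bits. For a tight type, a *mask* is a set of bit positions that contains

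- all positions of digit $i$, if $K^i\le\sqrt\Lambda$ or $K^i\ge\rho$;
- between one and twenty positions of each other digit.

There are at most $\Gamma$ masks for each type. The bits in a given mask can be assigned values in at most $2^{20D}\sqrt\Lambda\,Kn/\rho$ ways.

Number the slots of each type consecutively within each block. A *team* is specified by a tight type $\tau$, a mask, values for the masked bits, and a residue modulo $\omega$. It consists of the slots of type $\tau$ whose block has these bit values and whose number has this residue. For a given point, the type and the mask determine the remaining data. Hence

$$
\text{each point lies in a slot of at most }T\Gamma\text{ teams.}\tag{10}
$$

Let $(u,b)$ have a tight type. Call a block $b'$ *low* for this pair if $\gamma(b'^*)\le\Lambda a_2$.

**(P4)** *There is a mask on which no low block other than $b$ agrees with $b$.*

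Let $I\supset b$ be a cell with $\sqrt\Lambda<|I|<\rho$. Suppose that seven of its children satisfy $\gamma\le\Lambda a_2$. As all the numbers involved are powers of two,

$$
\theta(I)\le\max(\Lambda a_2,|I|^4).
$$

If $\theta(I)\le\Lambda a_2$, then $a_2\le\Lambda a_2/|I|^2<a_2$. If $\theta(I)\le|I|^4$, then $a_2\le|I|^2$ and $a_3\le|I|$, so $\rho\le|I|$. Both are impossible.

Thus at most six children satisfy $\gamma\le\Lambda a_2$. A child containing a low block is one of these, a neighbour of one of these, or an end child of $I$. So at most twenty children contain low blocks. Twenty bit positions suffice to distinguish the child containing $b$ from all other such children. Make this choice for each $I$ to obtain a mask.

Suppose that $b'\ne b$ agrees with $b$ on this mask. The highest digit in which they differ belongs to one of the cells $I$ above. The child of $I$ containing $b'$ then contains no low block. This proves (P4).

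**Step 4: The functions.** Each slot is used with its own $g$ and $\kappa$, and $\chi_J$ denotes its indicator. Let $\mathcal C$ be the cone of the following nonnegative functions.

1. For each slot $J$, the functions $\chi_J(g-f)$, $\chi_J(q_J^0-g)$ and $\chi_J(g+\kappa-q_J^0)$.
2. For each slot $J$, the functions of Lemma 3.2 with $\delta=1/(Cn^4)$, extended by zero outside $J$.
3. The indicators of the half-open intervals into which the endpoints of all slots divide $[0,n)$.
4. For each team $\mathcal T$ of type $\tau$ and each $a\le N_\tau$, the function $\Psi_{\mathcal T,a}:=\sum_{J\in\mathcal T}\chi_J(q_{J,a}-g)$.

The first three families have $O(Tn\log n)$ members. In the fourth, each type contributes at most

$$
\Gamma\cdot2^{20D}\sqrt\Lambda\,\frac{Kn}{\rho}\cdot\omega\cdot CK^3\rho\log n
$$

members. The factor $\rho$ cancels. Since $K,T,\Gamma,\Lambda,\omega\le D^{CD}$, the total is at most $nD^{CD}$.

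Every cubic used below is $O(n^4)$ on its slot. We choose the constant in the second family accordingly, so that $\chi_Jp\in\mathcal C$ for every such cubic with $p\ge1$ on $J$.

If $\bar q$ is a convex combination of the cubics (8), then

$$
\chi_J\big(C_2\kappa-(\bar q-g)\big)=\chi_J(g+\kappa-q_J^0)+\chi_J\big((C_1+1)\kappa+q_J^0-\bar q\big)\in\mathcal C.\tag{11}
$$

**Step 5: The representation.** Fix $u\in\mathcal U$. In each block $b$, take the slots of the type of $(u,b)$. We call these the *slots of $u$*. They partition $[0,n)$. Call such a slot $J$ *hard* if $d_J<\kappa/4$.

If $J$ is not hard, put $\bar q_J:=q_J^0$. Then $\bar q_J\le q_{u,J}+d_J/2$ by (P2). If $J$ is hard, (P1) gives $M<\kappa/3$. Its type is therefore tight, and its block $b$ is low, because

$$
\gamma(b^*)\le\max(2M,1)\le\kappa\le\Lambda a_2 .
$$

In this case Lemma 3.3 gives a convex combination $\bar q_J=\sum_a\lambda_aq_{J,a}\le q_{u,J}+C$.

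For a sufficiently large constant $C_3$, the cubic in square brackets in the identity

$$
\Pi u+C_3-f=\frac{d_J}2+\Big[\frac{d_J}2+\ell+q_{u,J}-\bar q_J+C_3-1\Big]+(\bar q_J-g)+(g-f)\tag{12}
$$

is at least one on $J$ in both cases. After multiplication by $\chi_J$, this cubic and $g-f$ belong to $\mathcal C$. So does $\bar q_J-g$ when $J$ is not hard.

For hard $J$, let $\mathcal T(J)$ be the team that contains $J$ and has the mask given by (P4) for its block. The function $\sum_a\lambda_a\Psi_{\mathcal T(J),a}$ equals $\bar q_J-g$ on $J$. Applying (11) on the other slots of the team gives

$$
\chi_J(\bar q_J-g)+C_2\kappa\sum_{J'\in\mathcal T(J)\setminus\{J\}}\chi_{J'}\in\mathcal C .
$$

Write $\kappa_J$ for the value of $\kappa$ belonging to $J$, and sum (12) over the slots of $u$. We find that $\Pi u+C_3-f\in Z+\mathcal C$, where

$$
Z:=\sum_{J\text{ slot of }u}\frac{d_J}2\chi_J-\sum_{J\text{ hard}}C_2\kappa_J\sum_{J'\in\mathcal T(J)\setminus\{J\}}\chi_{J'} .
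$$

The function $Z$ is constant on the intervals of the third family. It remains only to show that $Z\ge0$.

First, distinct hard slots have distinct teams. In the same block they have different residues, by (P3). If they lie in different blocks and have the same type, then both blocks are low for the same threshold, and (P4) separates them.

Now let $t$ lie in the slot $J_0$ of $u$, in the block $b_0$. Let $J\subset b$ be a hard slot that contributes a negative term to $Z(t)$, and let $a_2$ belong to its type.

- If $b=b_0$, then $J_0\ne J$ has the same residue as $J$. By (P3), $d_{J_0}>\Lambda\kappa_J$.
- If $b\ne b_0$, then $\gamma(b_0^*)>\Lambda a_2$ by (P4). Applying (P1) in $b_0$ gives $d_{J_0}\ge\frac38\Lambda a_2$.

Since the type of $J$ is tight, both cases give $\kappa_J\le8C_0K^3d_{J_0}/\Lambda$. By (10), at most $T\Gamma$ hard slots contribute at $t$. By (9), their contributions total at most $d_{J_0}/2$. Hence $Z(t)\ge0$. ∎

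We return to $[0,1]$, divided into $n$ equal intervals, and keep the notation $\Pi$. Let $\Sigma\cong\mathbb R^{3n+1}$ be the space of continuous piecewise cubics.

**COROLLARY 3.4.** *Let $\mathcal U\subset C^4[0,1]$ be nonempty, with $|u|\le R$ and $|u^{(4)}|\le R$ for all its members. There is a polyhedron $P\subset\Sigma$ of size at most $nD^{CD}$ that contains $\Pi\mathcal U$, and all of whose members are at least $\inf_{u\in\mathcal U}u-CRn^{-4}$.*

*Proof.* Apply Theorem 3.1 to the functions $n^4u(t/n)/R$, and scale the resulting functions back to $\psi_1,\dots,\psi_r$. With $f=\inf_{u\in\mathcal U}u$, put

$$
P:=\Big\{p\in\Sigma:\ p+CRn^{-4}-f=\sum_i\lambda_i\psi_i\ \text{ on }[0,1)\text{ for some }\lambda\ge0\Big\}.
$$

The identity takes place in a finite-dimensional space of functions, so it amounts to finitely many linear equations. The only inequalities are $\lambda\ge0$. The lower bound follows from $\psi_i\ge0$ and continuity. ∎

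The corollary also applies to a linear semi-infinite system $\sum_jx_ja_j(y)\ge b(y)$, $y\in[0,1]$, on any set of $x$ for which the left side obeys the stated bounds. The size depends neither on $b$ nor on the number of variables.

*Proof of Theorem 2.1.* Constants may now depend on $s$ and $B$. Take the least $D\ge3$ for which $\delta:=n^{-\min(s,4)}\le c\varepsilon$, where $c>0$ is sufficiently small. Since $n=2^{D^2}$, the quantity $nD^{CD}$ is bounded by (1).

*The polyhedron $\mathcal M$.* On each of the $n$ closed intervals, let $\mathcal K$ be the set of cubics in the cone of Lemma 3.2. By Farkas' lemma, its dual cone $\mathcal K^*$ also has size $O(\log(1/\delta))$. It contains the moment functionals of all nonnegative measures on the interval. For $L\in\mathcal K^*$ and a nonnegative cubic $p$, we have $L(1)\ge0$ and

$$
L(p)\ge-\delta L(1)\max p\ge-C\delta L(1)\operatorname{mean}(p).
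$$

Thus $L+C\delta L(1)\operatorname{mean}$ is nonnegative on nonnegative cubics. It is therefore represented by a finitely atomic nonnegative measure on the interval [7].

Let $\mathcal M$ consist of the $n$-tuples of these corrected functionals with total mass at most $2B^3$. Each $z\in\mathcal M$ represents a measure, namely the sum of its $n$ pieces. Conversely, every $\mu\in M^+(X)$ of mass at most $B^3$ is within $C\delta$ in total variation of a measure represented by a point of $\mathcal M$.

*The maps.* If $s\ge4$, put $\tilde\phi=\phi$ and $\tilde h=h$. If $s<4$, extend the functions by a bounded linear extension operator, and convolve at scale $1/n$ with a smooth compactly supported kernel that reproduces cubics. In either case $\tilde\phi$ and $\tilde h$ depend linearly on the data and differ from them by $O(\delta)$. Their derivatives of orders $0,\dots,4$ are $O(\delta n^4)$.

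For a measure $\mu$ represented by $z\in\mathcal M$, set

$$
u_\mu(y):=\int(\Pi_x\tilde\phi)(x,y)\,d\mu(x),\qquad A_\phi z:=\Pi u_\mu,\qquad c_h\cdot z:=\int\Pi\tilde h\,d\mu .
$$

These expressions depend only on $z$, and do so linearly. For a constant $C_4$,

$$
|u_\mu-\phi(\mu,\cdot)|\le C_4\delta,\qquad|A_\phi z-\phi(\mu,\cdot)|\le C_4\delta,\qquad\Big|c_h\cdot z-\int h\,d\mu\Big|\le C_4\delta,\tag{13}
$$

and $|u_\mu|,|u_\mu^{(4)}|\le R:=C_4\delta n^4$. With this $R$, the error in Corollary 3.4 has the form $C_5\delta$.

*The polyhedron $\mathcal P$.* Let $\mathcal U$ be the set of all $u\in C^4[0,1]$ with $|u|,|u^{(4)}|\le R$ and

$$
ug^*\ge f^*+(C_4+C_5)\delta|g^*|\quad\text{a.e.}
$$

If $\mathcal U$ is empty, put $\mathcal P=\emptyset$. Otherwise apply Corollary 3.4 to $\mathcal U$ and to $-\mathcal U$, obtaining $P_+$ and $P_-$, and put $\mathcal P:=P_+\cap(-P_-)$. Then $\Pi\mathcal U\subset\mathcal P$.

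The lower and upper envelopes of $\mathcal U$ are those of a countable dense subfamily, so they satisfy the same a.e. inequality. Use the lower envelope where $g^*\ge0$ and the upper one where $g^*<0$. This gives

$$
pg^*\ge f^*+C_4\delta|g^*|\quad\text{a.e., for every }p\in\mathcal P .
$$

*The error.* By (13), every feasible $z$ therefore represents a feasible measure for LPM, and $c_h\cdot z\ge V(\mathrm{LPM})-C_4\delta$.

For the converse, note that $\bar\mu$ has cost at most $B^2$. By (b), there is a feasible $\mu$ with mass at most $B^3$ and cost at most $V(\mathrm{LPM})+\delta$. For a large constant $C_6$, the measure $(1-C_6\delta)\mu+C_6\delta\bar\mu$ satisfies the constraint with margin $C_6\delta|g^*|/B$.

Replace it by a measure $\mu'$ within $C\delta$ in total variation that is represented by some $z\in\mathcal M$. If $C_6$ is large enough, then (13) gives $u_{\mu'}\in\mathcal U$. Thus $z$ is feasible, and $c_h\cdot z\le V(\mathrm{LPM})+C\delta$.

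The finite program is feasible and bounded below, so it is solvable. For $c$ small enough, these estimates and (13) give all the assertions. ∎

## 4. Examples

In the first two examples, $\phi(x,y)=(1-x)(1-y)+xy$ and $g^*=1$. We use the costs $h_a:=\phi(\cdot,a)$ with $a\in[1/4,3/4]$, and put $F(y):=2y-y^2$.

The functions $u=\phi(\mu,\cdot)$ are exactly the affine functions that are nonnegative on $[0,1]$, and $\int h_a\,d\mu=u(a)$. If $0\le f^*\le1$, the data are admissible, with $\bar\mu$ placing mass two at each endpoint.

**EXAMPLE 4.1.** *Let $f^*=F$. If only $r$ constraints are kept, independently of the cost, the error is at least $(4r+4)^{-2}$ for some $h_a$.*

The true value is $F(a)$. Some open interval of length $1/(2r+2)$ in $[1/4,3/4]$ contains no retained point. The secant of $F$ through its endpoints is feasible for the discretized problem. At the midpoint it lies $(4r+4)^{-2}$ below $F$.

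**EXAMPLE 4.2.** *Monotone step functions give the bound in Theorem 2.2(i).*

We use a counting argument of the kind applied to polygons by Fiorini, Rothvoß and Tiwary (2012) [5], in the form proved by Averkov, Kaibel and Weltge [1]. Let $\mathcal F$ be a finite family of at least two convex polygons in the disc of radius $R$ about the origin, with mutual Hausdorff distances at least $\Delta$. Their theorem says that some member has size at least

$$
c\left(\frac{\log_2|\mathcal F|}{1+\log_2(2R/\Delta)+\log_2\log_2|\mathcal F|}\right)^{1/2},\tag{14}
$$

where $c>0$ is absolute.

Let $N$ be the largest even integer with $N^{-2}\ge3\varepsilon$. Let $E$ be any set of odd integers $i$ with $i/N\in[1/3,2/3]$. Define $f_E(y):=F(j/N)$, where $j$ is the largest integer not exceeding $Ny$ that is even or belongs to $E$. Let $V_E(a)\in[0,1]$ be the optimal value for $f^*=f_E$ and $h=h_a$.

If $i\in E$, then $V_E(i/N)\ge F(i/N)$ by continuity of feasible functions. If $i$ is an odd integer in the same range and $i\notin E$, then the secant of $F$ through $(i-1)/N$ and $(i+1)/N$ is feasible. In that case $V_E(i/N)\le F(i/N)-N^{-2}$.

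Suppose that every $f_E$ has an $\varepsilon$-model of size $r$. Map its polyhedron to the plane by the two objectives belonging to the costs $1-x$ and $x$, and call the image $Q_E$. Identify a point of the plane with the affine function having these values at $0$ and $1$. Then

$$
\Big|\min_{u\in Q_E}u(a)-V_E(a)\Big|\le\varepsilon\qquad\text{for }a\in[1/4,3/4].
$$

For $a\in[1/3,2/3]$, a minimizer satisfies $u(a)\le2$, $u(1/4)\ge-1$ and $u(3/4)\ge-1$. It therefore lies in the interior of a fixed square.

Intersect $Q_E+\mathbb R_+^2$ with this square. The result is a polygon of size at most $r+6$, with the same minima for $a\in[1/3,2/3]$. Distinct sets $E$ give polygons at Hausdorff distance at least $N^{-2}-2\varepsilon\ge\varepsilon$. There are at least $2^{cN}$ such sets. Hence (14) gives $r+6\ge c\sqrt{N/\log N}$, as required.

**EXAMPLE 4.3.** *The data $\phi=f^*=g^*=1$ give the bound in Theorem 2.2(ii).*

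Here $V(\mathrm{LPM})=\min h$. Take an $\varepsilon$-model $Q$ of size $r$, and put $N=r+2$. Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$, whose derivatives of orders $0,\dots,s$ are bounded by $1/2$. The costs

$$
h=1+N^{-s}\sum_{i=0}^{N-1}\alpha_i\psi(Nx-i),\qquad|\alpha_i|\le1,
$$

are admissible. Their objectives are bounded below on $Q$, so they are constant along every line in $Q$. Modulo these lines, $Q$ has dimension at most $r$. The restrictions of the objectives to $Q$ thus lie in a space of dimension at most $r+1$.

Consequently some $\alpha\ne0$ gives the same objective on $Q$ as $\alpha=0$. Scale it so that $\min\alpha_i=-\max|\alpha_i|=-1$. The two true values differ by $N^{-s}\max\psi$, and this must be at most $2\varepsilon$. Hence $r+2\ge c\varepsilon^{-1/s}$, which completes the proof of Theorem 2.2.

**EXAMPLE 4.4.** *The three numerical examples of [14] are admissible with $s=4$.*

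They have $\phi=\cos(2\pi xy)$, $h=1.5-x$, $e^{-1}\le g^*\le1$ and $0\le f^*\le2$. Conditions (a)–(c) hold for a large fixed $B$, with $\bar\mu$ the mass seven at the origin. Theorem 2.1 gives feasible $\varepsilon$-optimal measures from a finite program of size $\varepsilon^{-1/4-o(1)}$. The same bound holds when their step functions are replaced by any measurable $f^*\le2$.
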